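# The m-step greedy algorithm as a heuristic: A square-root bound and its tightness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-step greedy algorithm of Kabadi and Punnen scans the elements of an independence system in order of weight, $m$ at a time, and adds the best feasible subset of each group. We ask whether its guarantee can be worse than that of the ordinary greedy algorithm, and by how much. On $p$-systems, where the greedy ratio is at most $p$, we show that the $m$-step ratio is at most $p+\sqrt{p(p-1)}$. For each fixed $p>1$ this is the limit of the worst-case ratio as $m\to\infty$, and we find the leading term of the difference, which has order $1/\log^2m$. For $m\ge3$ and integers $p\ge m-1$ we determine the worst-case ratio exactly. For $m\ge2$, the worst-case ratio is $p+1-1/\min\{p,m-1\}$ on $p$-extendible systems and $p$ on intersections of $p$ matroids.

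*Key words:* Independence system, greedy algorithm, trioid, rank quotient, worst-case analysis

## 1. Introduction

Let $(E,\mathcal F)$ be a finite independence system, let $w:E\to\mathbb R$, and write $w[S]=\sum_{e\in S}w(e)$. We are concerned with the problem

$$\text{Maximize }\{w[S]:S\in\mathcal F\}.$$

The greedy algorithm scans the elements of positive weight from heaviest to lightest and keeps each one that preserves independence. Edmonds [2] showed that it is optimal for all weights exactly on matroids. Jenkyns [7] and Korte and Hausmann [9] proved the quantitative version: it comes within a factor $p$ of the optimum for all weights exactly on *$p$-systems*. These are the systems in which the maximal independent subsets of any set differ in size by a factor of at most $p$. For integers $p$, the worst-case ratio is still $p$ on two smaller classes, the $p$-extendible systems of Mestre [11] and the intersections of $p$ matroids.

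Variants that add several elements at once, chosen from all the remaining elements, were studied in [5,7], and partial enumeration was studied in [6]. More recently, Singer and Thiery [12] and Feldman and Ward [4] improved on the greedy ratio for matroid intersection by applying local search to successive weight classes.

Kabadi and Punnen [8] introduced the *$m$-step greedy algorithm*. It cuts the sorted list into blocks of $m$ elements and extends the current solution optimally within each block. They characterized the systems, called *trioids*, on which the 3-step algorithm is always optimal. Some trioids are not matroids, so scanning several elements together can help.

Here we ask the opposite question: *how much can it hurt?* Each block is solved exactly, so one might expect the ratio $p$ to be preserved. This fails already for $m=3$. Our main result is that the ratio on a $p$-system is at most $p+\sqrt{p(p-1)}$, and that no smaller bound holds for all $m$. Equivalently:

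> If the greedy algorithm loses at most a fraction $\delta$ of the optimum on $(E,\mathcal F)$ for every weight function, where $0\le\delta<1$, then the $m$-step greedy algorithm loses at most a fraction $\sqrt\delta$. No smaller function of $\delta$ alone has this property.

Thus a guaranteed error of 1% can grow to nearly 10%, but not beyond. The algorithm also distinguishes the three classes above.

| Class | Worst-case ratio of the $m$-step algorithm |
|---|---|
| Intersections of $p$ matroids | $p$ |
| $p$-extendible systems, $m\ge2$ | $p+1-1/\min\{p,m-1\}$ |
| $p$-systems, $m\ge3$, integer $p\ge m-1$ | $p+\beta_m$, with $\beta_m$ given in Section 4 |
| $p$-systems, fixed $p>1$, $m\to\infty$ | $p+\sqrt{p(p-1)}-\Theta(1/\log^2m)$ |

The constant in the last row is determined in Theorem 7. We know of no earlier analysis of the approximation ratio of this algorithm.

## 2. Notations and Basic Definitions

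An independence system has $\emptyset\in\mathcal F$ and is closed under taking subsets. We write $S+e$ for $S\cup\{e\}$ and denote an optimal solution by $X^*$. For $\theta>0$, put $E_\theta=\{e:w(e)>\theta\}$. When the weights are positive, $w[S]=\int_0^\infty|S\cap E_\theta|\,d\theta$.

**Algorithm 1: The $m$-step Greedy Algorithm** [8]

```
Sort E by nonincreasing weight;
Cut the list into consecutive blocks A^1, ..., A^k of size m
    (the last block may be shorter);
S^0 ← ∅;
for i = 1, ..., k do
    Choose X^i ⊆ A^i of maximum weight with S^{i-1} ∪ X^i ∈ F;
    S^i ← S^{i-1} ∪ X^i;
end
Output X^G = S^k
```

A *run* is an execution with any resolution of ties. We put $E^i=A^1\cup\dots\cup A^i$, with $E^0=\emptyset$.

**Definition 1** *For real $p\ge1$, the system $(E,\mathcal F)$ is a $p$-system if $|J|\le p|I|$ whenever $I$ and $J$ are maximal independent subsets of the same set.*

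**Definition 2** *For an integer $p\ge1$, the system is $p$-extendible if, whenever $C\subseteq D\in\mathcal F$, $e\notin D$ and $C+e\in\mathcal F$, there is $Y\subseteq D-C$ with $|Y|\le p$ and $(D-Y)+e\in\mathcal F$.*

**Definition 3** *Let $V_e$, $e\in E$, be disjoint nonempty sets of at most $p$ elements of a matroid. The sets $I\subseteq E$ for which $V[I]=\bigcup_{e\in I}V_e$ is independent form a matroid $p$-parity system.*

Taking a direct sum shows that an intersection of $p$ matroids is a matroid $p$-parity system.

**Definition 4** *The worst-case ratio on a class of systems is the supremum of $w[X^*]/w[X^G]$ over all systems in the class, all weights with $w[X^*]>0$, and all runs. For the class of $p$-systems it is denoted by $R_m(p)$.*

**Observation 1** *For the classes above, it suffices to consider positive weights. Moreover, the worst-case ratio is the same under every tie-breaking rule.*

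**Proof.** The classes are closed under deletion. Deleting the elements of nonpositive weight turns a run into a run of the same value and preserves the optimal value.

Given a run with positive weights, multiply the weights in $A^i$ by $(1+\epsilon)^{-i}$, and those in $X^i$ by a further factor $1+\epsilon/2$. The blocks and the choices $X^i$ are now forced. Let $\epsilon\to0$. ■

From now on all weights are positive.

**Observation 2** *$S^i$ is a maximal independent subset of $E^i$.*

**Proof.** If $e\in A^j-X^j$ with $j\le i$ and $S^i+e\in\mathcal F$, then $X^j+e$ would have been a better choice than $X^j$. ■

**Example 1** *Let $E=\{1,\dots,6\}$. Let the maximal independent sets be $\{1,4,5,6\}$, $\{2,3\}$, and all sets consisting of one element of $\{2,3\}$ and two of $\{4,5,6\}$. This is a 2-system. For the weights $(19,11,10,9,9,9)$ the greedy algorithm finds the optimal value $46$. The 3-step algorithm returns $\{2,3\}$, of weight $21<46/2$.*

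## 3. The Square-Root Bound

Throughout this section,

$$q=\frac1p,\qquad c=\sqrt{1-q},\qquad \lambda=\frac1{1-c}=p(1+c)=p+\sqrt{p(p-1)}.$$

For a given run, let $x_i=|X^i|$ and $s_i=|S^i|$. Let $b_i$ be the smallest weight in $A^i$, and let $b_0$ be the largest weight in $E$. Put

$$u_i=\frac{x_i}{s_i},\qquad v_i=1-\frac{b_i}{b_{i-1}},\qquad P_i=b_is_i,$$

with $u_i=0$ if $s_i=0$. Thus $u_i\in[0,1]$ measures the growth of the solution in block $i$, and $v_i\in[0,1)$ measures the fall in weight. We have $P_0=0$ and

$$P_iu_i=b_ix_i,\qquad P_i\,\frac{v_i-u_i}{1-v_i}=P_{i-1}-P_i. \tag{1}$$

We begin by applying the level-set argument of [7,9] one block at a time.

**Theorem 3** *Every run on a $p$-system satisfies*

$$q\,w[X^*]\le w[X^G]+\sum_{i=1}^kP_i\min\{u_iv_i,c^2\}.$$

**Proof.** Let $Y^i\subseteq A^i$ be the set that the ordinary greedy algorithm would add if it started from $S^{i-1}$ and scanned $A^i$. For $b_i<\theta<b_{i-1}$ we have $E^{i-1}\subseteq E_\theta\subseteq E^i$. By Observation 2, $S^{i-1}\cup(Y^i\cap E_\theta)$ is a maximal independent subset of $E_\theta$. Hence

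$$q|X^*\cap E_\theta|\le s_{i-1}+|Y^i\cap E_\theta|.$$

For $\theta<b_k$ we use $q|X^*|\le s_k$. Integration and summation by parts give

$$q\,w[X^*]\le\sum_i(b_ix_i+h_i),\qquad\text{where } h_i=w[Y^i]-b_i|Y^i|. \tag{2}$$

Put $r_i=w[X^i]-b_ix_i\ge0$. The choice of $X^i$ gives $w[Y^i]\le b_ix_i+r_i$. All weights in $A^i$ are at most $b_{i-1}$, so

$$h_i\le v_i\,w[Y^i]\le r_i+P_iu_iv_i.$$

Also, $S^{i-1}\cup Y^i$ is maximal in $E^i$, so $s_{i-1}+|Y^i|\ge qs_i$. This says that $x_i-|Y^i|\le c^2s_i$, and therefore

$$h_i\le r_i+b_i(x_i-|Y^i|)\le r_i+P_ic^2.$$

Substitute the smaller of these two bounds in (2). ■

For $p=1$ this gives optimality on matroids. Assume $p>1$ for the rest of the section. For $0<\kappa<\gamma$, define

$$\Phi_{\gamma,\kappa}(u,v)=\gamma u+\kappa\,\frac{v-u}{1-v}-\min\{uv,c^2\},$$

$$\Delta(\gamma,\kappa)=\left(c\sqrt{\gamma-\kappa}+\sqrt{q\kappa}\right)^2-c^2-\kappa,$$

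and put $\kappa^*=c(1-c)/2$.

**Theorem 4** *Let $0\le u\le1$ and $0\le v<1$.*

*(1) If $\kappa>0$ and $\gamma-\kappa>c^2$, then $\Phi_{\gamma,\kappa}(u,v)\ge\min\{0,\Delta(\gamma,\kappa)\}$.*

*(2) $\Phi_{c,\kappa^*}(u,v)\ge0$.*

*(3) For every $\eta>0$, if $(\gamma,\kappa)$ is close enough to $(c,\kappa^*)$, then all $(u,v)$ with $\Phi_{\gamma,\kappa}(u,v)<0$ satisfy $|u-c|<\eta$.*

**Proof.** For fixed $v$, the function is piecewise affine in $u$. It is nonnegative at $u=0$ and at least $\gamma-\kappa-c^2>0$ at $u=1$. Its only possible interior breakpoint is $u=c^2/v$, where its value is

$$\frac{c^2(\gamma-\kappa)}v+\frac{q\kappa}{1-v}-c^2-\kappa.$$

By the Cauchy–Schwarz inequality this is at least $\Delta(\gamma,\kappa)$. This gives part (1).

We have $c-\kappa^*=c(1+c)/2>c^2$ and

$$c\sqrt{c-\kappa^*}+\sqrt{q\kappa^*}=\sqrt{c(1+c)/2}.$$

Hence $\Delta(c,\kappa^*)=0$, and part (2) follows. For these parameters, equality in the Cauchy–Schwarz inequality requires $v=c$. No affine piece vanishes at both of its ends, so the only zero of $\Phi_{c,\kappa^*}$ with $0<u<1$ is $(c,c)$.

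For part (3), write

$$\Phi_{\gamma,\kappa}(u,v)=(\gamma-\kappa)u+\frac{\kappa(1-u)v}{1-v}-\min\{uv,c^2\}.$$

If this is negative, then

$$\kappa(1-u)<u,\qquad(\gamma-\kappa)u<c^2,\qquad\frac{\kappa(1-u)v}{1-v}<c^2.$$

For $(\gamma,\kappa)$ near $(c,\kappa^*)$, these inequalities confine $(u,v)$ to a fixed compact subset of $(0,1)\times[0,1)$. As $(\gamma,\kappa)\to(c,\kappa^*)$, every limit point of such pairs is a zero of $\Phi_{c,\kappa^*}$ and so equals $(c,c)$. ■

**Corollary 5** *Consider a run on a $p$-system. If $\kappa_0,\dots,\kappa_k\in(0,\gamma)$ satisfy*

$$\Phi_{\gamma,\kappa_{i-1}}(u_i,v_i)\ge\kappa_i-\kappa_{i-1}\qquad(1\le i\le k), \tag{3}$$

*then $w[X^*]\le p(1+\gamma)w[X^G]$. In particular, $w[X^*]\le\lambda\,w[X^G]$ always holds.*

**Proof.** Multiplying (3) by $P_i$ and using (1), we get

$$P_i\min\{u_iv_i,c^2\}\le\gamma b_ix_i+\kappa_{i-1}P_{i-1}-\kappa_iP_i.$$

The right-hand sides sum to at most $\gamma w[X^G]$, and Theorem 3 applies. For the last assertion take $\gamma=c$ and all $\kappa_i=\kappa^*$. ■

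The sizes of the blocks have played no role. The bound $\lambda$ therefore holds for every division of the sorted list into consecutive blocks.

Our lower bounds for $p$-systems use the following construction.

**Theorem 6** *Let $E^1\subseteq\dots\subseteq E^k=E$, let $X,Z\subseteq E$, and let $t_1,\dots,t_k$ be positive integers such that*

$$\max\{|X\cap E^i|,|Z\cap E^i|\}\le p\,t_i\qquad(1\le i\le k).$$

*Let $\mathcal F$ consist of the sets $I$ such that, for every $i$,*

$$I\cap E^i\subseteq X\quad\text{or}\quad I\cap E^i\subseteq Z\quad\text{or}\quad|I\cap E^i|\le t_i. \tag{4}$$

*Then $(E,\mathcal F)$ is a $p$-system in which $X$ and $Z$ are independent.*

**Proof.** Condition (4) holds for $X$ and $Z$ and passes to subsets. It also implies $|I\cap E^i|\le pt_i$.

Let $I,J$ be maximal independent subsets of $A$. We may assume $I\ne A$. Let $j$ be the largest index at which $I+e$ violates (4) for some $e\in A-I$. Then $|I\cap E^j|\ge t_j$. Every $e\in A-I$ causes a violation at some index $i\le j$, and must then belong to $E^i$. Thus $A-E^j\subseteq I$, and

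$$|J|\le pt_j+|I-E^j|\le p|I|.\qquad■$$

We can now prove the main result. The sine sequence in its proof is suggested by the discrete Wirtinger inequality [3]. The radical $\sqrt{1-1/p}$ also occurs in a different problem, online selection with cancellations under $p$ matroid constraints [1].

**Theorem 7** *Let $p>1$. Then $R_m(p)\le\lambda=p+\sqrt{p(p-1)}$ for every $m$. For fixed $p$, as $m\to\infty$,*

$$R_m(p)=\lambda-(1+o(1))\,\frac{\pi^2}{2\sqrt{1-1/p}}\left(\frac{\ln\lambda}{\ln m}\right)^2.$$

**Proof.** The first assertion is contained in Corollary 5. We prove the two sides of the asymptotic formula separately. Fix $\eta\in(0,1)$. Implied constants may depend on $p$ and $\eta$.

*Upper bound.* We have

$$\Delta(\gamma,\kappa)=c^2\gamma-2c^2\kappa+2c\sqrt{q\kappa(\gamma-\kappa)}-c^2.$$

At $(c,\kappa^*)$ its partial derivatives are $\Delta_\gamma=c$, $\Delta_\kappa=0$ and $\Delta_{\kappa\kappa}=-4p$. Hence, for small $\epsilon>0$ and small $z$,

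$$\Delta(c-\epsilon,\kappa^*+z)=-c\epsilon-2pz^2+O(\epsilon^2+\epsilon|z|+|z|^3). \tag{5}$$

Put

$$L=\ln\frac{2m}c,\qquad\omega=\frac{(1-\eta)\pi}L,\qquad\tau_0=(1-\eta)\ln\lambda,\qquad\epsilon=\frac{\tau_0^2\omega^2}{2pc}.$$

Define

$$z(y)=-\frac{\tau_0\omega}{2p}\tan\bigl(\omega(y-L/2)\bigr)\qquad(0\le y\le L),$$

and let $z(y)=z(L)$ for $y>L$. This function is nonincreasing. On $[0,L]$ it satisfies $z=O(L^{-1})$, $z''=O(L^{-3})$ and

$$-\tau_0z'=c\epsilon+2pz^2. \tag{6}$$

Given a run, take $\gamma=c-\epsilon$ and $\kappa_i=\kappa^*+z(\ln\max\{s_i,1\})$. We verify (3) for all large $m$, uniformly over runs.

The right-hand side of (3) is nonpositive, so we may assume that the left-hand side is negative. Part (3) of Theorem 4 then gives $u_i=c+o(1)$. Consequently $s_{i-1}\ge1$ and $s_i=x_i/u_i\le2m/c$. Put $y=\ln s_{i-1}$ and

$$\tau=\ln(s_i/s_{i-1})=\ln\lambda+o(1).$$

Both $y$ and $y+\tau$ lie in $[0,L]$, so (6) gives

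$$\kappa_{i-1}-\kappa_i=\frac\tau{\tau_0}\bigl(c\epsilon+2pz(y)^2\bigr)+O(L^{-3}).$$

By part (1) of Theorem 4 and (5),

$$\Phi_{\gamma,\kappa_{i-1}}(u_i,v_i)+\kappa_{i-1}-\kappa_i\ge\left(\frac\tau{\tau_0}-1\right)\bigl(c\epsilon+2pz(y)^2\bigr)-O(L^{-3}).$$

This is positive for large $m$, because $\tau/\tau_0\to1/(1-\eta)$ and $\epsilon=\Theta(L^{-2})$. Corollary 5 now yields

$$R_m(p)\le\lambda-p\epsilon=\lambda-(1-\eta)^4\frac{\pi^2(\ln\lambda)^2}{2cL^2}. \tag{7}$$

*Lower bound.* Let $k=\lfloor(1-\eta)\ln m/\ln\lambda\rfloor$. We use $k+1$ blocks, numbered from $0$. We first choose real sizes and weights, and then round.

Put $h=k^{1/4}$ and

$$f_i=\sin\frac{\pi(i+h)}{k+2h}\quad(0\le i\le k),\qquad g_i=\frac{f_{i-1}^2}{f_i^2}-1\quad(1\le i\le k).$$

Then $f_0=f_k=O(k^{-3/4})$, and $g_i=O(1/h)$ uniformly in $i$. With sums over $1\le i\le k$,

$$\sum f_i^2=(1+o(1))\frac k2,\qquad\sum f_i^2g_i=0,\qquad\sum f_i^2g_i^2=\frac{2\pi^2+o(1)}k. \tag{8}$$

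The middle sum telescopes. The last estimate follows from $f_i^2g_i^2=(4+o(1))(f_i-f_{i-1})^2$.

The function

$$g(v)=\frac{v^2-c^2}{v(1-v)}=\frac q{1-v}-\frac{c^2}v-1$$

increases from $-1$ to $\infty$ on $(c^2,1)$, with $g(c)=0$ and $g'(c)=2/(1-c)$. For this construction, define $v_i$ by $g(v_i)=g_i$ and put $u_i=c^2/v_i$. Then

$$v_i-c=(1+o(1))\frac{(1-c)g_i}2,\qquad u_i=c+o(1),\qquad\frac{1-u_i}{1-v_i}=1+g_i.$$

Starting from $\sigma_0=1$ and $a_0=f_0^2$, set $\sigma_i=\sigma_{i-1}/(1-u_i)$ and $a_i=(1-v_i)a_{i-1}$. It follows that

$$a_i\sigma_i=f_i^2,\qquad q\sigma_i-\sigma_{i-1}=(1-v_i)(\sigma_i-\sigma_{i-1}). \tag{9}$$

Consider

$$W=a_0+\sum a_i(\sigma_i-\sigma_{i-1}),\qquad W^*=\sum a_{i-1}(\sigma_i-\sigma_{i-1}).$$

By (8) and (9), $W=f_0^2+\sum u_if_i^2=(c+o(1))k/2$, and

$$\lambda W-W^*=\lambda f_0^2+\sum f_i^2u_i\left(\lambda-\frac1{1-v_i}\right).$$

Moreover,

$$u_i\left(\lambda-\frac1{1-v_i}\right)=-\frac{c^2g_i}{(1-c)(v_i+c)}=-\frac{c\,g_i}{2(1-c)}+(1+o(1))\frac{g_i^2}8.$$

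Thus (8) gives $\lambda W-W^*=(\pi^2+o(1))/(4k)$, and

$$\frac{W^*}W=\lambda-(1+o(1))\frac{\pi^2}{2ck^2}. \tag{10}$$

To round, let $s_i=\lceil k^4\sigma_i\rceil$, $x_0=t_0=s_0$ and $b_0=a_0$. For $i\ge1$, let

$$x_i=s_i-s_{i-1},\qquad t_i=\lceil qs_i\rceil,\qquad b_i=b_{i-1}\frac{t_i-s_{i-1}}{x_i}.$$

The numbers $\sigma_i-\sigma_{i-1}$, $v_i$ and $1-v_i$ are bounded away from zero. So (9) gives

$$x_i=k^4(\sigma_i-\sigma_{i-1})(1+O(k^{-4})),\qquad\frac{b_i}{b_{i-1}}=(1-v_i)(1+O(k^{-4})).$$

For large $m$, therefore, the $b_i$ are positive and decreasing, and $b_i=a_i(1+O(k^{-3}))$. Also $\ln s_k=(1+o(1))k\ln\lambda$, so $2s_k\le m$.

Take disjoint blocks $A^0,\dots,A^k$ of size $m$. Put $x_i$ elements of $A^i$ into $X$. For $i\ge1$, put another $x_i$ elements of $A^i$ into $Z$ and give them weight $b_{i-1}$. All elements of $A^i-Z$ have weight $b_i$. Theorem 6, applied to the initial unions of blocks and the numbers $t_i$, defines a $p$-system.

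There is a run with these blocks that chooses $X\cap A^i$ in every block. Indeed, an independent subset of $A^0$ has at most $s_0$ elements, all of equal weight. For $i\ge1$, condition (4) shows that a feasible addition either lies in $X$ or has at most $t_i-s_{i-1}$ elements. In the latter case its weight is at most

$$(t_i-s_{i-1})b_{i-1}=x_ib_i=w[X\cap A^i].$$

Hence

$$R_m(p)\ge\frac{w[Z]}{w[X]}=\frac{W^*}W+O(k^{-3}).$$

Combine this with (10) and (7), and let $\eta\to0$. ■

Since $1-1/\lambda=\sqrt{1-1/p}$, Theorem 7 and the theorem of [7,9] give the square-root statement of the introduction.

## 4. Exact Ratios for Short Blocks

When $m$ is fixed, the excess over $p$ is bounded independently of $p$. Define

$$\beta_3=\frac12,\qquad\beta_4=\frac45,\qquad\beta_m=\max_{2\le d\le m-1}\frac{(m-d)(d-1)}{2d-1}\quad(m\ge5),$$

where $d$ ranges over integers.

**Theorem 8** *Let $m\ge3$. Then $R_m(p)\le p+\beta_m$ for every real $p\ge1$, with equality for every integer $p\ge m-1$.*

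**Proof.** *Upper bound.* Write $\beta=\beta_m$ and $G_\theta=X^G\cap E_\theta$. Call $e\in X^*-X^G$ *free at $\theta$* if $w(e)>\theta$ and $G_\theta+e\in\mathcal F$. Let $\ell(e)$ be the measure of the set of $\theta>0$ at which $e$ is free.

If the free elements are removed from $G_\theta\cup(X^*\cap E_\theta)$, then $G_\theta$ is a maximal independent subset of what remains. So $|X^*\cap E_\theta|$ is at most $p|G_\theta|$ plus the number of free elements. Integrating,

$$w[X^*]\le p\,w[X^G]+\sum_{e\in X^*-X^G}\ell(e). \tag{11}$$

Suppose $e\in A^i$ is free at $\theta$. Then $S^{i-1}\subseteq G_\theta$, so $(X^i\cap E_\theta)+e$ was a feasible addition in block $i$. Thus $w(e)\le w[X^i-E_\theta]$, and in particular $X^i\neq\emptyset$. Let $a_i$ be the smallest weight in $X^i$, and put $W_i=w[X^i]$. We obtain $\theta\ge a_i$ and $w(e)\le x_i\theta$. Therefore, whenever $\ell(e)>0$,

$$w(e)\le W_i,\qquad\ell(e)\le w(e)-a_i,\qquad\ell(e)\le(1-1/x_i)\,w(e). \tag{12}$$

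Blocks with $X^i=\emptyset$ contribute nothing to the sum in (11). Number the other blocks consecutively from $1$, and let $T_i$ be the contribution of block $i$. Put

$$K=\max\left\{0,\ \max_{2\le d\le m-1}\left(m-d-\frac{\beta d}{d-1}\right)\right\}.$$

Then $K=0$ for $m=3$ and $K=2/5$ for $m=4$. For $m\ge5$ we have $K\le\beta$ and $\beta\ge1$.

For $i\ge2$, (12) gives $T_i\le(m-x_i)\mu_i$, where

$$\mu_i=\min\{a_{i-1}-a_i,\ (1-1/x_i)W_i\}.$$

If $x_i\in\{1,m\}$, then $T_i=0$. Otherwise $W_i\ge\mu_ix_i/(x_i-1)$. In either case,

$$T_i-\beta W_i\le K(a_{i-1}-a_i). \tag{13}$$

Nothing is chosen before block 1, so the elements of $X^*$ in that block weigh at most $W_1$ in total. If $T_1>0$, then $x_1\le m-1$, and (12) gives

$$T_1\le W_1-a_1,\qquad T_1\le\frac{m-2}{m-1}W_1.$$

Both inequalities also hold if $T_1=0$. Use the second for $m=3$, the first for $m\ge5$, and their combination with coefficients $2/5$ and $3/5$ for $m=4$. In each case $T_1-\beta W_1\le-Ka_1$. Adding the inequalities (13) gives $\sum T_i\le\beta w[X^G]$, and (11) completes the upper bound.

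*Lower bound.* Let $p\ge m-1$ be an integer, and choose integers $1\le d_0\le m-1$ and $2\le d\le m-1$. We build blocks of size $m$, disjoint sets $X,Z$, and thresholds for Theorem 6. At each point, $s$ denotes the current size of $X$, and $a$ the smallest weight used so far. There are three types of block.

Type 1: $d_0$ elements of $X$ of weight $1$, one element of $Z$ of weight $d_0$, and further elements of weight $1$ outside $X\cup Z$. The threshold is $1$.

Type 2: $d$ elements of $X$ of weight $a/d$, and $m-d$ elements of $Z$ of weight $a$. The threshold is $s+1$. Here $s$ and $a$ have their values before the block.

Type 3: one element of $Z$ and $m-1$ elements outside $X\cup Z$, all of weight $a$. The threshold is $s$.

Use one block of type 1 and then $N$ blocks of type 2. After each of these $N+1$ blocks, insert blocks of type 3 until $|Z|=p|X|$. The hypothesis of Theorem 6 holds because $d_0$, $d$ and $m-d$ are all at most $p$.

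There is a run that outputs $X$. In a block of type 1 or 2, a feasible addition not contained in $X$ is a single element, which weighs no more than the part of $X$ in that block. In a block of type 3 nothing can be added.

The first block and the type 3 blocks following it contribute $d_0-1$ to $w[Z]-pw[X]$. A block of type 2 and the type 3 blocks following it contribute $(m-d)(a-a/d)$. Hence, as $N\to\infty$,

$$\frac{w[Z]}{w[X]}\longrightarrow p+\frac{d_0-1+m-d}{d_0+d/(d-1)}.$$

Take $(d_0,d)=(m-1,2)$ for $m=3,4$. For $m\ge5$, take $d_0=1$ and the best $d$. ■

In particular, the 3-step algorithm that defines trioids has worst-case ratio exactly $p+\frac12$ on $p$-systems for every integer $p\ge2$.

## 5. Extendible Systems and Matroid Intersections

Inserting elements one at a time gives the following consequence of Definition 2. If $C\subseteq D\in\mathcal F$ and $C\cup T\in\mathcal F$, then

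$$(D-Y)\cup T\in\mathcal F\ \text{ for some }Y\subseteq D-(C\cup T)\text{ with }|Y|\le p|T-D|. \tag{14}$$

As in Mestre's analysis [11], we insert the chosen elements into an optimal solution. We then need a second exchange in the opposite direction.

**Theorem 9** *For integers $p\ge1$ and $m\ge2$, the worst-case ratio on $p$-extendible systems is $p+1-1/d$, where $d=\min\{p,m-1\}$.*

**Proof.** *Upper bound.* Put $\alpha=p+1-1/d$. We construct sets $X^*=Z^0\supseteq Z^1\supseteq\dots\supseteq Z^k$ such that

$$Z^i\subseteq E-E^i,\qquad S^i\cup Z^i\in\mathcal F,\qquad w[Z^{i-1}]-w[Z^i]\le\alpha\,w[X^i].$$

Since $Z^k=\emptyset$, this suffices.

Given $Z^{i-1}$, put

$$B=X^i-Z^{i-1},\qquad H=(Z^{i-1}\cap A^i)-X^i,\qquad C=S^i-B.$$

By (14), there is $Y\subseteq Z^{i-1}-X^i$ with $|Y|\le p|B|$ and $S^i\cup(Z^{i-1}-Y)\in\mathcal F$. Observation 2 gives $H\subseteq Y$. Set $Z^i=Z^{i-1}-Y-X^i$. It remains to show that $w[Y]\le\alpha w[B]$.

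Let $b$ be the smallest weight in $A^i$. The elements of $Y-H$ lie in later blocks, so

$$w[Y]\le pb|B|+w[H]-b|H|. \tag{15}$$

This suffices if $H=\emptyset$. Otherwise $|B|\le m-1$. Both $C\cup H$ and $C\cup B$ are independent, so (14) gives $B'\subseteq B$ with

$$C\cup H\cup B'\in\mathcal F,\qquad|B'|\ge|B|-p|H|.$$

The choice of $X^i$ implies $w[H]+b|B'|\le w[B]$. Further, $|H|+|B'|$ is at least $|B|/p$ and at least $1\ge|B|/(m-1)$. It is therefore at least $|B|/d$. Substituting in (15),

$$w[Y]\le w[B]+(p-1/d)\,b|B|\le\alpha\,w[B].$$

*Lower bound.* Let $E$ be the disjoint union of $X,H,Q$, with $|X|=d$, $|H|=m-d$ and $|Q|=pd-1$. Declare $I$ independent if both of the following hold:

(i) if $I$ meets $H$, then $|I\cap(H\cup X)|=1$;

(ii) $|I\cap Q|+p|I\cap X|\le pd$.

To check Definition 2, take $C,D,e$ as there, with $D+e\notin\mathcal F$.

Case (1) $e\in H$: The set $C$ misses $H\cup X$. Remove the at most $d\le p$ elements of $D\cap(H\cup X)$.

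Case (2) $e\in Q$: Condition (ii) holds for $C+e$ and fails by one for $D+e$. So $D-C$ contains an element of $Q\cup X$, which we remove.

Case (3) $e\in X$: If $D-C$ contains an element of $X$, remove it. Otherwise, the excess of $D+e$ in (ii), if any, is at most $p$. Since $C+e$ satisfies (ii), we can remove that many elements of $(D-C)\cap Q$. If $D$ meets $H$, then it misses $X$, and the excess is at most $p-1$. In that case we also remove the element of $D\cap H$, which is not in $C$.

Thus the system is $p$-extendible. Give weight $d$ to the elements of $H$ and weight $1$ to all others. A run with first block $H\cup X$ can output $X$, of weight $d$. The set $Q$ together with one element of $H$ is independent and has weight $pd-1+d=\alpha d$. ■

For matroid parity systems the greedy guarantee is preserved. The reason is that $X^G$ is a local optimum. Deducing a ratio from local optimality is standard (compare [10]), and we include the argument for completeness.

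**Theorem 10** *For all integers $p,m\ge1$, the worst-case ratio is $p$ both on matroid $p$-parity systems and on intersections of $p$ matroids.*

**Proof.** We first show that

$$e\notin X^G,\quad D\subseteq X^G,\quad(X^G-D)+e\in\mathcal F\quad\Longrightarrow\quad w(e)\le w[D]. \tag{16}$$

Let $e\in A^i$. If $D$ meets $S^{i-1}$, it contains an element at least as heavy as $e$. Otherwise $(X^i-D)+e$ was a feasible addition in block $i$, and (16) follows from the choice of $X^i$.

Let $r$ be the rank function of the matroid, and put $U_\theta=V[X^G\cap E_\theta]$. For $T\subseteq V[X^*]$ define

$$\nu_\theta(T)=|U_\theta|+|T|-r(U_\theta\cup T)\ge0.$$

Since $r$ is submodular and $U_\theta$ is independent, $\nu_\theta$ is superadditive on disjoint sets. Hence

$$\sum_{e\in X^*}\nu_\theta(V_e)\le\nu_\theta(V[X^*])\le|U_\theta|\le p|X^G\cap E_\theta|.$$

The upper bound follows by integration once we show that $w(e)\le\int_0^\infty\nu_\theta(V_e)\,d\theta$ for each $e\in X^*$.

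If $e\in X^G$, then $\nu_\theta(V_e)=|V_e|\ge1$ for $\theta<w(e)$, as required. Otherwise, extend $V_e$ greedily in the matroid, scanning the sets $V_f$, $f\in X^G$, in order of nonincreasing $w(f)$. Exactly $\nu_\theta(V_e)$ elements of $U_\theta$ are rejected. Let $D$ consist of those $f$ for which some element of $V_f$ is rejected. Then $(X^G-D)+e\in\mathcal F$ and $|D\cap E_\theta|\le\nu_\theta(V_e)$. Now (16) gives the required inequality.

For the lower bound, take $m$ disjoint copies of $\{h,l_1,\dots,l_p\}$, with all weights equal to $1$. Let the $j$th partition matroid forbid taking $h$ and $l_j$ from the same copy. If the first block consists of the copies of $h$, the output has weight $m$, while the optimum is $pm$. ■

## 6. Conclusion

Solving each block exactly can weaken the guarantee of the greedy algorithm. For unrestricted block size, the worst-case relative error grows from $\delta$ to $\sqrt\delta$. The loss depends on the exchange properties of the system. For example, when $m=4$ and $p\ge3$ is an integer, the worst-case ratios on intersections of $p$ matroids, $p$-extendible systems and $p$-systems are $p$, $p+\frac23$ and $p+\frac45$, respectively.

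We have determined $R_m(p)$ exactly for $m\ge3$ and integers $p\ge m-1$, and asymptotically for fixed $p>1$. Its exact value for the other pairs with $m\ge3$ and $p>1$ remains open. It would also be interesting to characterize the independence systems on which no block size gives a worse guarantee than the ordinary greedy algorithm.
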